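# A safeguarded Levenberg–Marquardt method and the sharp threshold for superlinear convergence under a Hölderian error bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Levenberg–Marquardt method with parameter $\theta\|F_k\|^\delta+(1-\theta)\|J_k^TF_k\|^\delta$. The Jacobian is assumed to be $v$-Hölder continuous with constant $\kappa_1$, and the local error bound $c\,\mathrm{dist}(x,X_*)\le\|F(x)\|^\gamma$ is assumed to hold. The superlinear convergence theorem of Chen and Ma requires $\gamma(1+v)>1$. We add a randomized safeguard and cover also the case $\gamma(1+v)=1$, $(1+v)c^{1+v}>\kappa_1$. In this case the solution set can be singular and the unmodified method can fail to be superlinear.

For $\delta\in[v,2v]$ and every sufficiently close starting point, almost surely the safeguard is used only finitely often and the iterates converge with Q-order $1+v$. The expected number of iterations needed to reach residual $\varepsilon$ is $O(\log\log(1/\varepsilon))$, with a dimension-dependent constant. The threshold is sharp. If $\gamma(1+v)<1$, or if $\gamma(1+v)=1$ and $(1+v)c^{1+v}<\kappa_1$, then no deterministic or randomized method based on function and Jacobian values converges superlinearly on the whole class.

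**Keywords** Nonlinear equations · Levenberg–Marquardt method · Hölderian local error bound · Singular solution · Randomization · Lower bound

**Mathematics Subject Classification** 65H10 · 65K05 · 90C30

## 1 Introduction

We are concerned with the equation

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with Jacobian $J$. Its solution set $X_*$ is assumed nonempty. Norms are Euclidean or spectral, and $N(x_*,b)$ is the closed ball with centre $x_*$ and radius $b$.

When $J$ is singular at a solution, the local analysis of Newton-type methods usually rests on an error bound. Chen and Ma [1] analysed a Levenberg–Marquardt (LM) method under a Hölderian error bound of order $\gamma$ and $v$-Hölder continuity of $J$. Their main theorem needs $\gamma>1/(1+v)$ and gives an order of at most $\gamma(1+v)$, which tends to one as $\gamma$ decreases to $1/(1+v)$.

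This paper determines how far superlinear convergence extends under these two hypotheses. The boundary lies at the exponent $\gamma=1/(1+v)$, at a specific ratio of the error bound constant to the Hölder constant. On one side of it, a safeguarded version of the method of [1] almost surely attains order $1+v$ for suitable $\delta$. On the other side, no method based on values of $F$ and $J$ is superlinear on all problems. The positive result includes problems that have no Lipschitzian error bound and on which LM steps alone can be too slow for every choice of the parameter.

Section 2 reviews earlier work and states the algorithm. Section 3 proves its convergence rate, and Section 4 proves the lower bound. Examples are given in Section 5 and conclusions in Section 6.

## 2 The safeguarded Levenberg–Marquardt method

Write $F_k=F(x_k)$ and $J_k=J(x_k)$. For $\lambda>0$, the LM step [2, 3] is

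$$d_k(\lambda)=-(J_k^TJ_k+\lambda I)^{-1}J_k^TF_k,\tag{2}$$

the minimizer of $\|F_k+J_kd\|^2+\lambda\|d\|^2$.

For a Lipschitz Jacobian and a Lipschitzian error bound, Yamashita and Fukushima [4] proved quadratic convergence with $\lambda=\|F_k\|^2$. Fan and Yuan [5] extended this to $\lambda=\|F_k\|^\delta$, $\delta\in[1,2]$, by means of the singular value decomposition. Fischer [6] used $\|J_k^TF_k\|$, and Ma and Jiang [7] used a convex combination of $\|F_k\|$ and $\|J_k^TF_k\|$. Chen and Ma [1] take

$$\lambda_k=\theta\|F_k\|^\delta+(1-\theta)\|J_k^TF_k\|^\delta,\qquad\theta\in[0,1].\tag{3}$$

For $\delta\in[1,2]$, their Theorem 6 states that $\mathrm{dist}(x_k,X_*)\to0$ with order

$$\min\{\gamma(1+v),\ \gamma(1+\delta/2),\ 2\gamma(1+v)-\delta\},\tag{4}$$

provided that this number exceeds one.

Hölderian error bounds were used earlier by Guo, Lin and Ye [8], Ahookhosh et al. [9], and Wang and Fan [10]. Lee and Wright [11] treat proximal Newton-like methods. The published superlinear results for the LM method that we know under these hypotheses all need $\gamma(1+v)>1$. For smaller $\gamma$, convergence is obtained in [9] from an additional Łojasiewicz gradient inequality. Solutions without a Lipschitzian error bound are known to attract Newton-type methods, typically at a linear rate [12, 13].

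Our safeguard is designed to escape this attraction. When the LM step is too slow, we sample a point from an ellipsoid determined by the linear model. With a controlled probability, the sample lands near a solution at which the Jacobian has one more significant singular value, and this can happen at most $n$ times. Random perturbations are used in a similar spirit to escape saddle points in [14].

Throughout, we put

$$p=1+v,\qquad q=\min\{p,\ 1+\delta,\ p(p-\delta/2)\},\qquad f_k=\|F_k\|,\qquad s_k=f_k^{1/p}.$$

We require $0<\delta<2(p-1/p)$, which is equivalent to $q>1$. Note that $q=1+v$ exactly when $\delta\in[v,2v]$.

---

**Algorithm 1** The safeguarded LM algorithm

**Require:** $x_0$; $v\in(0,1]$; $\theta\in[0,1]$; $0<\delta<2(p-1/p)$. Set $j_0=1$.

For $k=0,1,\dots$, while $J_k^TF_k\ne0$:

1. Compute $d_k=d_k(\lambda_k)$ from (2) and (3). If
$$\|F(x_k+d_k)\|+\|d_k\|^p\le\min\{f_k/2,\ j_kf_k^q\},\tag{5}$$
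set $x_{k+1}=x_k+d_k$ and $j_{k+1}=j_k$, and go to the next iteration.

2. Otherwise set $j_{k+1}=j_k+1$ and compute
$$\hat d_k=d_k(s_k^{2v}),\qquad\hat F_k=F_k+J_k\hat d_k,\qquad\Delta_k=\max\{\|\hat d_k\|,\|\hat F_k\|^{1/p}\}.$$

3. With $R_k=j_k^{1/(6n)}$ and $\|h\|_k^2=\|J_kh\|^2+\Delta_k^{2v}\|h\|^2$, draw $y_k$ uniformly from
$$E_k=\{y:\|y-x_k-\hat d_k\|_k\le R_k\Delta_k^p\}.$$
If $\|F(y_k)\|\le\Delta_k^p/2$, set $x_{k+1}=y_k$.

4. If $y_k$ is rejected, set $x_{k+1}=x_k+t\hat d_k$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ with
$$\|F(x_k+t\hat d_k)\|\le f_k-\tfrac t2(f_k-\|\hat F_k\|).\tag{6}$$

---

Step 1 is the iteration of [1]. An iteration in which (5) fails is called a *safeguard iteration*. The notation $R_k=j_k^{1/(6n)}$ is used for every $k$. The algorithm needs $v$, but neither $\gamma$ nor any other constant of the problem.

## 3 Convergence rate

**Assumption 1** There are $x_*\in X_*$, $\gamma,v\in(0,1]$ and $b,c,\kappa_1>0$ such that:

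(a) $c\,\mathrm{dist}(x,X_*)\le\|F(x)\|^\gamma$ for all $x\in N(x_*,b)$;

(b) $\|J(x)-J(y)\|\le\kappa_1\|x-y\|^v$ for all $x,y\in N(x_*,b)$;

(c) either $\gamma>1/(1+v)$, or $\gamma=1/(1+v)$ and $(1+v)c^{1+v}>\kappa_1$.

Assumption 1 is in force throughout this section. Let $L=\kappa_1/p$, and let $\kappa_2$ bound $\|J\|$ on $N(x_*,b)$. Integrating (b) gives

$$\|F(y)-F(x)-J(x)(y-x)\|\le L\|y-x\|^p,\qquad x,y\in N(x_*,b).\tag{7}$$

A *constant* is a positive number that depends only on $n,\theta,\delta,\kappa_2$ and on $\gamma,v,b,c,\kappa_1$. The letter $C$ denotes a constant that may change from line to line.

**Lemma 2** *There are constants $b_1\le b/2$, $c_0$ and $\eta<1$ with the following property. For each $x\in N(x_*,b_1)$ there is $z\in X_*\cap N(x_*,b)$ such that*

$$\|x-z\|\le c_0\|F(x)\|^{1/p},\qquad\|F(x)-J(y)(x-z)\|\le\eta\|F(x)\|\quad\text{for }y=x\text{ and }y=z.\tag{8}$$

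**Proof** We have $\|F(x)\|\ge\mu\,\mathrm{dist}(x,X_*)^p$ on a ball $N(x_*,b_1)$ for some $\mu>L$. Indeed, if $\gamma=1/p$, take $\mu=c^p$. If $\gamma>1/p$, take $\mu=2L$ and $b_1$ small. Let $z$ be a solution nearest to $x$. By (7), the inequalities (8) hold with $c_0=\mu^{-1/p}$ and $\eta=L/\mu$. □

**Remark 1** Parts (a) and (c) of Assumption 1 enter the lemmas and theorems of this section only through (8). The second inequality in (8) is a form of the tangential cone condition used in inverse problems [15]. For $v=1$, the inequality in (c) says that the quadratic growth constant of $\|F\|$ exceeds the modulus $\kappa_1$ of weak convexity. Liao, Ding and Zheng [16] use that condition to obtain a Polyak–Łojasiewicz inequality and linear convergence of the proximal point method.

By (8), $F(x)^TJ(x)(x-z)\ge(1-\eta)\|F(x)\|^2$. Hence, in $N(x_*,b_1)$, the algorithm can stop only at a solution. The statements below refer to the iterations actually performed.

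**Lemma 3** *There are constants $b_0$, $C_1$ and $\omega<1$ such that the following holds for $x_0\in N(x_*,b_0)$ and every outcome of the sampling. The iterates stay in $N(x_*,b_1)$, and*

$$f_{k+1}\le\omega f_k,\qquad\|x_l-x_k\|\le C_1R_ks_k\quad(l\ge k).\tag{9}$$

*In a safeguard iteration, the number of trials in Step 4 is bounded by a constant, and*

$$\Delta_k\le s_k,\qquad f_{k+1}\le2(1+L)\Delta_k^p.\tag{10}$$

**Proof** Suppose first that $N(x_k,2R_ks_k)\subset N(x_*,b_1)$. If (5) holds, then $f_{k+1}\le f_k/2$ and $\|d_k\|\le s_k$.

Otherwise, let $\varphi(d)=\|F_k+J_kd\|^2+s_k^{2v}\|d\|^2$. From $\varphi(\hat d_k)\le\varphi(0)=f_k^2$ we get $\Delta_k\le s_k$. With $z$ from Lemma 2 and $\tau\in(0,1]$,

$$\|\hat F_k\|^2\le\varphi(\tau(z-x_k))\le\big[(1-\tau(1-\eta))^2+\tau^2c_0^2\big]f_k^2.$$

A small fixed $\tau$ gives $\|\hat F_k\|\le\bar\eta f_k$ with a constant $\bar\eta<1$. By (7),

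$$\|F(x_k+t\hat d_k)\|\le f_k-t(f_k-\|\hat F_k\|)+Lt^pf_k,\qquad0<t\le1.$$

So (6) holds whenever $Lt^v\le(1-\bar\eta)/2$, and the step size in Step 4 is bounded below by a constant. If $y_k$ is accepted, then $f_{k+1}\le f_k/2$. Thus in all cases $f_{k+1}\le\omega f_k$ with a constant $\omega<1$, and $\|x_{k+1}-x_k\|\le2R_ks_k$.

Next, (7) gives

$$\|F(x_k+\hat d_k)\|\le(1+L)\Delta_k^p.\tag{11}$$

The second inequality in (10) is therefore clear if $y_k$ or $t=1$ is accepted. If $t=1$ is rejected, then $\|F(x_k+\hat d_k)\|>f_k/2\ge f_{k+1}/2$, and it follows again from (11).

Finally, $R_0=1$ and $R_{k+i}\le(1+i)R_k$. Put $C_1=2\sum_{i\ge0}(1+i)\omega^{i/p}$, and choose $b_0$ with $b_0+C_1(\kappa_2b_0)^{1/p}\le b_1$. Induction on $k$ justifies the initial supposition, and summing the step lengths gives (9). □

From now on $x_0\in N(x_*,b_0)$. Every auxiliary point used in Lemma 5 lies in $E_k$ or within distance $Cs_k$ of $x_k$. We decrease $b_0$ so that these points lie in $N(x_*,b_1)$ and so that $f_0\le1$. This changes no other constant.

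Let $\sigma_1(M)\ge\dots\ge\sigma_n(M)\ge0$ be the singular values of an $m\times n$ matrix $M$, and set $\sigma_0(M)=\infty$ and $\sigma_{n+1}(M)=0$. We use Weyl's inequality $|\sigma_i(M)-\sigma_i(M')|\le\|M-M'\|$ for $i\ge1$.

Put $K=\max\{1,4L/(1-\eta)\}$. Let $A\ge\max\{2,2\kappa_1C_1^v\}$ be a constant, large enough for the requirements in Lemmas 4 and 5. The constants $C$ in the proofs of those lemmas do not depend on $A$. Define

$$r_k=\max\{r\in\{0,\dots,n\}:\ \sigma_r(J_i)\ge A(R_is_i)^v\ \text{for some }i\le k\}.$$

The sequence $r_k$ is nondecreasing. Let $i(k)$ be the first index $i$ with $r_i=r_k$, and put $\bar\sigma_k=\sigma_{r_k}(J_k)$. By (9) and Weyl's inequality,

$$\bar\sigma_k\ge\tfrac A2s_{i(k)}^v\ge\tfrac A2s_k^v\ge s_k^v.\tag{12}$$

Fix a measurable choice of singular value decomposition. Let $P_k$ be the orthogonal projector onto the orthogonal complement of the first $r_k$ left singular vectors of $J_k$. Then $\|P_kJ_k\|=\sigma_{r_k+1}(J_k)$. Put $g_k=\|P_kF_k\|$. We call $k$ *good* if

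$$g_k\le K(f_k/\bar\sigma_k)^p,$$

and *bad* otherwise. In particular, $k$ is bad if $r_k=0$.

Along a singular pair with singular value $\sigma$, the step (2) scales the corresponding component of $F_k$ by $-\sigma/(\sigma^2+\lambda)$. The linearized residual scales it by $\lambda/(\sigma^2+\lambda)$. Therefore

$$\|d_k(\lambda)\|\le\frac{f_k}{\bar\sigma_k}+\frac{g_k}{2\sqrt\lambda},\qquad\|F_k+J_kd_k(\lambda)\|\le\frac{\lambda f_k}{\bar\sigma_k^2}+g_k.\tag{13}$$

Take $\lambda=s_k^{2v}$. By (12) and $p\le2$ we have $\lambda f_k/\bar\sigma_k^2\le(f_k/\bar\sigma_k)^p$. Since $g_k\le f_k$, we also have $g_k/\sqrt\lambda\le g_k^{1/p}$. Hence

$$\Delta_k\le f_k/\bar\sigma_k+g_k^{1/p}.\tag{14}$$

**Lemma 4** (i) *In a good safeguard iteration, $f_{k+1}\le f_k^p/f_{i(k)}^v$.*

(ii) *For each run of the algorithm there is $H<\infty$ such that, for all sufficiently large good $k$,*

$$\|F(x_k+d_k)\|+\|d_k\|^p\le Hf_k^q.$$

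**Proof** (i) By (14), $\Delta_k\le2Kf_k/\bar\sigma_k$. Then (10) and (12) give

$$f_{k+1}\le C(2/A)^pf_k^p/f_{i(k)}^v.$$

Take $A$ so large that $C(2/A)^p\le1$.

(ii) The index $i(k)$ is eventually constant. So, by (12), $\bar\sigma_k$ is bounded away from zero along the run. For good $k$ we thus have $g_k=O(f_k^p)$, and for large good $k$,

$$\kappa_2f_k\ge\|J_k^TF_k\|\ge\bar\sigma_k(f_k-g_k)\ge\bar\sigma_kf_k/2.$$

Hence $\lambda_k$ lies between two positive multiples of $f_k^\delta$, for any $\theta\in[0,1]$. Now (13) yields

$$\|d_k\|=O(f_k+f_k^{p-\delta/2}),\qquad\|F_k+J_kd_k\|=O(f_k^{1+\delta}+f_k^p).$$

In particular $x_k+d_k\in N(x_*,b)$ for large good $k$, and (7) gives the claim. □

The next lemma is the central step of the analysis.

**Lemma 5** *There are constants $C_2$ and $\zeta\le1$ with the following property. In a bad safeguard iteration with $R_k\ge C_2$, the conditional probability that $r_{k+1}>r_k$, given the past, is at least $\zeta^nj_k^{-1/2}$.*

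**Proof** We omit the index $k$, so that $x=x_k$, $F=F_k$, $J=J_k$, and so on. Since the iteration is bad, (14) gives

$$f/\bar\sigma\le(g/K)^{1/p},\qquad\Delta\le2g^{1/p}.\tag{15}$$

*Step 1.* We show that there is a solution $z$ with

$$\|z-x\|\le C\Delta,\qquad\sigma_{r+1}(J(z))\ge c_1\Delta^v,\tag{16}$$

where $c_1$ is a constant. In particular, $r<n$.

By (11) and Lemma 2 at $x+\hat d$, there is a solution $z_0$ with $\|z_0-x\|\le C\Delta$. If $\sigma_{r+1}(J(z_0))\ge\Delta^v$, take $z=z_0$. Otherwise, Weyl's inequality gives

$$\|PJ\|\le C\Delta^v,\qquad\text{and so}\qquad g\le\|\hat F\|+\|PJ\|\,\|\hat d\|\le C\Delta^p.\tag{17}$$

Let $h$ be the least-norm solution of $Jh=-(I-P)F$, and put $x'=x+h$. Then $\|h\|\le f/\bar\sigma$ and $F+Jh=PF$. By (7), (15) and the choice of $K$,

$$\|F(x')-PF\|\le\frac LKg\le\frac{1-\eta}4\,g.$$

Let $z$ be the solution given by Lemma 2 at $x'$. Put $e=x'-z$ and $M=J(z)$. Then $\|e\|\le c_0(2g)^{1/p}$, so (15) and (17) give $\|z-x\|\le C\Delta$. Moreover, (8) gives

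$$\|PF-Me\|\le\frac{1-\eta}4g+\eta\Big(1+\frac{1-\eta}4\Big)g\le\frac{1+\eta}2g.$$

With the unit vector $u=PF/g$, it follows that

$$u^TMe\ge\frac{1-\eta}2g,\qquad\|Me\|\le2g.\tag{18}$$

Let $Q$ be the orthogonal projector onto the span of the first $r$ left singular vectors of $M$, with $Q=0$ if $r=0$. We have $\|M-J\|\le C\Delta^v$ and $\Delta\le s$. Thus (17) and (12) give

$$\|M^Tu\|\le Cs^v,\qquad\sigma_r(M)\ge(A/2-C)s^v.$$

For $A$ large enough we obtain $\|Qu\|\le\|M^Tu\|/\sigma_r(M)\le(1-\eta)/8$. By (18),

$$\frac{1-\eta}2g\le\|Qu\|\,\|Me\|+\|(I-Q)M\|\,\|e\|\le\frac{1-\eta}4g+\sigma_{r+1}(M)\,c_0(2g)^{1/p}.$$

Hence $\sigma_{r+1}(M)\ge(1-\eta)g^{v/p}/(8c_0)$. Together with (15), this proves (16).

*Step 2.* We have $J(z-x-\hat d)=\big(F+J(z-x)\big)-\hat F$. So (7) and (16) give $\|z-x-\hat d\|_k\le C\Delta^p$. Put $\varrho=\zeta R^{-2}\le1$. If $R\ge C_2:=C+1$, the ellipsoid

$$G=\{y:\|y-z\|_k\le\varrho\Delta^p\}$$

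is contained in $E_k$. The two ellipsoids are homothetic, so $y_k\in G$ with probability $(\varrho/R)^n=\zeta^nj^{-1/2}$.

For $y\in G$ we have $\|y-z\|\le\varrho\Delta$, and

$$\|F(y)\|\le\|J(y-z)\|+\|J(z)-J\|\,\|y-z\|+L\|y-z\|^p\le C\varrho\Delta^p.$$

For small $\zeta$, such a sample is therefore accepted. Since $p\le2$ and $R_{k+1}\le2R_k$, we then have

$$A(R_{k+1}s_{k+1})^v\le2A(C\zeta)^{v/p}\Delta^v,\qquad\sigma_{r+1}(J_{k+1})\ge(c_1-\kappa_1\zeta^v)\Delta^v.$$

Choose $\zeta$, after $A$, so small that the second right-hand side exceeds the first. Then $r_{k+1}\ge r+1$. □

**Lemma 6** *Let $B_l$ be the number of bad safeguard iterations with $j_k\le l$. For $l\ge4C_2^{6n}$,*

$$\mathbb P(B_l\ge l/2)\le2^n\exp(-\zeta^n\sqrt l/8).$$

**Proof** Call a bad safeguard iteration with $C_2^{6n}\le j_k\le l$ a trial. Call it a success if $r_{k+1}>r_k$. By Lemma 5, each trial succeeds with conditional probability at least $\pi=\zeta^nl^{-1/2}$.

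Let $T_k$ and $S_k$ count the trials and successes before iteration $k$. Since $1-\pi/2\le e^{-\pi/2}$, the process $2^{-S_k}e^{\pi T_k/2}$ is a nonnegative supermartingale starting at one. There are at most $n$ successes, so $\mathbb E\,e^{\pi T_\infty/2}\le2^n$. Each value of $j_k$ occurs in at most one safeguard iteration, so $B_l\ge l/2$ implies $T_\infty\ge l/4$. Markov's inequality finishes the proof. □

We can now prove the main theorem.

**Theorem 7** *Let Assumption 1 hold, and let $\theta\in[0,1]$ and $0<\delta<2(p-1/p)$. For every $x_0\in N(x_*,b_0)$, Algorithm 1 stops at a solution $\tilde x$ or converges to one, whatever the samples are. Almost surely there are only finitely many safeguard iterations, and there is a random $H<\infty$ such that, for all large $k$,*

$$\|F_{k+1}\|\le H\|F_k\|^q,\qquad\|x_k-\tilde x\|\le H\|F_k\|^{q/p}.\tag{19}$$

*If $\delta\in[v,2v]$, then almost surely, for all large $k$,*

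$$\|x_{k+1}-\tilde x\|\le H\,\mathrm{dist}(x_k,X_*)^{1+v}.\tag{20}$$

*In that case both $\mathrm{dist}(x_k,X_*)$ and $\|x_k-\tilde x\|$ converge to zero with Q-order at least $1+v$.*

**Proof** By (9), $f_k\to0$ and $R_ks_k\le(k+1)\omega^{k/p}s_0\to0$. So $\{x_k\}$ is a Cauchy sequence, and its limit $\tilde x$ is a solution.

Consider a run with infinitely many safeguard iterations. Then $j_k\to\infty$. Since $f_k\to0$ and $q>1$, Lemma 4(ii) shows that (5) holds at all sufficiently large good $k$. Thus all but finitely many safeguard iterations are bad, and $B_l\ge l/2$ for all large $l$. By Lemma 6, this event has probability zero.

Almost surely, then, (5) holds for all large $k$ with a fixed value $j$ of the counter. This gives $f_{k+1}\le jf_k^q$ and $\|d_k\|\le j^{1/p}f_k^{q/p}$. Summing the steps and using $f_{k+1}\le f_k/2$ proves (19).

If $\delta\in[v,2v]$, then $q=p$. Now (19) and $f_k\le\kappa_2\,\mathrm{dist}(x_k,X_*)$ give (20), after increasing $H$. □

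The number $H$ depends on the run. The next bound is uniform over all starting points in $N(x_*,b_0)$ and all problems with the same constants.

**Theorem 8** *Under the hypotheses of Theorem 7, let $k(\varepsilon)$ be the first index with $\|F_k\|\le\varepsilon$, where $0<\varepsilon\le e^{-e}$. There is a constant $C_3$ such that*

$$\mathbb P(k(\varepsilon)>l)\le2^n\exp(-\zeta^n\sqrt l/8)\qquad\text{for all integers }l\ge C_3\ln\ln(1/\varepsilon).$$

*Consequently $\mathbb E\,k(\varepsilon)\le C\ln\ln(1/\varepsilon)$.*

**Proof** Put $\Lambda=\ln\ln(1/\varepsilon)\ge1$ and $u_k=\log_2(1/f_k)$. Suppose that $k(\varepsilon)>l\ge2$. Then $0\le u_0\le\dots\le u_l<\log_2(1/\varepsilon)$. We count the iterations $k<l$ of each kind, noting that $j_k\le l$.

If (5) holds, then $u_{k+1}\ge\max\{u_k+1,\ qu_k-\log_2l\}$. Put $U=2\log_2l/(q-1)\ge2$. At most $U+1$ of these iterations have $u_k\le U$. Each of the others multiplies $u_k$ by at least $(1+q)/2$. So their total number is at most $C(\ln l+\Lambda)$.

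Group the good safeguard iterations by the value of $r_k$. There are at most $n$ groups, and $i=i(k)$ is fixed within each. Lemma 4(i) gives $u_{k+1}-u_i\ge p(u_k-u_i)$. By (9), $u_k-u_i\ge\log_2(1/\omega)$ for $k>i$. So each group has at most $C\Lambda$ members.

The remaining iterations number at most $B_l$. Hence $l\le B_l+C(\ln l+\Lambda)$. If $l\ge C_3\Lambda$ with $C_3$ large, this forces $B_l\ge l/2$, and Lemma 6 applies. Summing the tail probabilities gives the bound on the expectation. □

**Remark 2** (1) For $v=1$, the interval $[v,2v]$ is the whole range $[1,2]$ used in [1]. Theorem 7 then gives almost sure Q-quadratic convergence for every $\theta$, both when $\gamma>1/2$ and when $\gamma=1/2$ and $2c^2>\kappa_1$. By comparison, (4) is at most $2\gamma$.

(2) The proof of [1, Lemma 4] bounds a Taylor remainder by a multiple of $\|d\|^2$, which requires $v=1$. With (7) in its place, the last entry of (4) becomes $p(\gamma p-\delta/2)$, as in [9, Proposition 3]. With this correction, (4) is at most $\gamma q$. Thus $q$ exceeds it strictly whenever $\gamma<1$.

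(3) Each iteration uses one Jacobian and a bounded number of function values. The constants that our proof gives in Theorem 8 grow exponentially with $n$.

## 4 Sharpness of the threshold

By a *method* we mean a rule that generates points $x_0,x_1,\dots$, where $x_k$ is a measurable function of $x_0$, a random seed, and the values $F(x_l),J(x_l)$ for $l<k$. Every evaluation point is counted. The method may know $\gamma,v,c,\kappa_1$.

The proof below hides the solution in nested intervals, as in the classical optimality proofs for bisection [17]. The additional task is to do this at an arbitrarily small cost in $c$ and $\kappa_1$.

**Theorem 9** *Fix a method, $\gamma,v\in(0,1]$ and $c,\kappa_1>0$.*

(i) *Suppose that $\gamma<1/p$, or that $\gamma=1/p$ and $pc^p<\kappa_1$. Then there are $\beta\in(0,1)$ and $F:\mathbb R\to\mathbb R$ with a unique zero $x_*$ such that Assumption 1(a), (b) hold for some $b>0$, and the following is true. For almost every $x_0$, almost surely,*

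$$|x_k-x_*|\ge\beta^k\quad\text{for all large }k.$$

(ii) *Suppose that $\gamma=1/p$ and $pc^p=\kappa_1$. Then there is $F:\mathbb R\to\mathbb R$ with a unique zero $x_*$ such that Assumption 1(a), (b) hold with any constants $c'<c$ and $\kappa_1'>\kappa_1$ on a sufficiently small ball, and the following is true. For almost every $x_0$, almost surely,*

$$|x_k-x_*|\ge k^{-5k}\quad\text{for all large }k.$$

*In particular, the R-order of convergence cannot exceed one.*

**Proof** In this proof, $C$ depends only on $v$.

*The functions.* Let $\tau_0\ge\tau_1\ge\dots>0$, with $\tau_0\le1/6$ small. Put $\ell_0=1$ and $\ell_{i+1}=\tau_i\ell_i$. Take independent uniform signs $\xi_1,\xi_2,\dots$ and define

$$a_0=0,\qquad a_{i+1}=a_i+2\xi_{i+1}\ell_{i+1},\qquad x_*=\lim a_i,\qquad I_i=[a_i-\ell_i,a_i+\ell_i].$$

Given $I_i$, the two possible intervals $I_{i+1}$ are disjoint and lie in the middle half of $I_i$. In particular,

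$$|x-x_*|\ge\ell_i/2\qquad\text{for }x\notin I_i.\tag{21}$$

Fix a smooth function $\chi$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Set

$$\Psi(x)=x-\sum_{i\ge0}(a_{i+1}-a_i)\,\chi\Big(\frac{x-a_i}{\ell_i}\Big),\qquad\Phi=\Psi|\Psi|^v.$$

The function $\Psi$ is continuous, vanishes at $x_*$, and is smooth elsewhere. On $I_i\setminus I_{i+1}$, only the $i$-th term of the sum is nonconstant, and $|x-x_*|\le2\ell_i$. Therefore, on $I_i\setminus\{x_*\}$,

$$|\Psi'-1|\le C\tau_i,\qquad|\Psi''|\le\frac{C\tau_i}{|x-x_*|},\qquad|\Psi(x)-(x-x_*)|\le C\tau_i|x-x_*|.$$

For $i=0$ these bounds hold on $\mathbb R\setminus\{x_*\}$.

It follows that $\Phi$ is continuously differentiable, with $\Phi'=p|\Psi|^v\Psi'$ away from $x_*$ and $\Phi'(x_*)=0$. The continuous function $D(x)=\Phi'(x)-p|x-x_*|^v$ satisfies $|D'(x)|\le C\tau_i|x-x_*|^{v-1}$ on $I_i\setminus\{x_*\}$. Integration gives $|D(x)-D(y)|\le C\tau_i|x-y|^v$. Hence, on $I_i$, and on all of $\mathbb R$ when $i=0$,

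$$|\Phi(x)|^{1/p}\ge(1-C\tau_i)|x-x_*|,\qquad|\Phi'(x)-\Phi'(y)|\le(p+C\tau_i)|x-y|^v.\tag{22}$$

For (i), take $\tau_i=\tau$ and $F=\kappa_1\Phi/(p+C\tau)$. Then Assumption 1(b) holds by (22). If $\gamma=1/p$ and $pc^p<\kappa_1$, then (a) holds once $\tau$ is small. If $\gamma<1/p$, then (a) holds once $b$ is small.

For (ii), take $\tau_i=\tau_0/(i+1)$ and $F=c^p\Phi$. The assertion about $c'$ and $\kappa_1'$ follows from (22) with $i$ large.

*The information gained by the method.* Make $x_0$ part of the seed, with a Gaussian distribution, and let the seed be independent of the signs. Let $M_k$ be the least $i\ge0$ such that none of $x_0,\dots,x_{k-1}$ lies in $I_i$. Thus $M_0=0$.

Outside $I_i$, the function $F$ depends only on $\xi_1,\dots,\xi_i$. So the event $\{M_k=i\}$, and the points $x_0,\dots,x_k$ on this event, are determined by the seed and these $i$ signs. Condition on this information. The interval $I_{i+h}$ then has $2^h$ equally likely, pairwise disjoint positions. Since $M_{k+1}>i+h$ means $x_k\in I_{i+h}$, the conditional probability that $M_{k+1}-M_k>h$ is at most $2^{-h}$.

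The conditional expectation of $(3/2)^{M_{k+1}-M_k}$ is therefore at most $1+\frac12\sum_{h\ge0}(3/4)^h=3$. Markov's inequality gives

$$\mathbb P(M_k\ge4k)\le3^k(2/3)^{4k}=(16/27)^k.$$

By the Borel–Cantelli lemma and (21), almost surely $|x_k-x_*|\ge\ell_{4k+4}/2$ for all large $k$. By Fubini's theorem, there is a fixed sign sequence for which this holds for almost every $x_0$ and almost every seed.

In case (i), $\ell_i=\tau^i$, and we take $\beta=\tau^5$. In case (ii), $\ell_i=\tau_0^i/i!$, so $\ell_{4k+4}/2\ge k^{-5k}$ for large $k$. □

## 5 Examples

The first example shows that the critical case of Assumption 1 contains singular problems, and that LM steps alone do not suffice for them.

**Example 1** Let $v\in(1/2,1]$, $x_*=0$ and

$$F(x)=|x_1|^p-|x_2|^p,\qquad x=(x_1,x_2)\in\mathbb R^2.$$

A zero equation may be appended to make the system square. The solution set consists of two crossing lines, and $\mathrm{dist}(x,X_*)=\big||x_1|-|x_2|\big|/\sqrt2$. Since $|F(x)|\ge\big||x_1|-|x_2|\big|^p$, Assumption 1(a) holds with $\gamma=1/p$ and $c=\sqrt2$.

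The function $t\mapsto\mathrm{sign}(t)|t|^v$ has Hölder constant $2^{1-v}$. So (b) holds with $\kappa_1=p\,2^{3(1-v)/2}$. Thus $pc^p/\kappa_1=2^{2v-1}>1$, and Theorems 7 and 8 apply.

On the axis $x_2=0$, the error bound fails for every $\gamma>1/p$. Moreover, an LM step from $(t,0)$, $t>0$, with any $\lambda>0$, leads to $(t',0)$ with

$$t>t'=t-\frac{p\,t^{1+2v}}{p^2t^{2v}+\lambda}\ge\frac v{1+v}\,t.$$

From these starting points, no choice of LM parameters or of step sizes in $(0,1]$ gives superlinear convergence.

The second example uses Remark 1. It needs no inequality between constants.

**Example 2** Let $F_i=G_iH_i$ for $i=1,\dots,m$, where $G$ and $H$ have Lipschitz Jacobians. Suppose that $G(x_*)=H(x_*)=0$ and that the $2m$ gradients at $x_*$ are linearly independent. These are complementarity equations in product form, with every pair degenerate. We verify (8) with $v=1$.

Complete $(G,H)$ by affine functions to a local diffeomorphism $\Theta$ with Lipschitz Jacobian. Write $F=\Pi\circ\Theta$, where $\Pi$ forms the $m$ products. Given $x$, define $\Theta(z)$ from $\Theta(x)$ by setting to zero, in each pair, an entry of smaller modulus. Then $F(z)=0$, and

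$$\|x-z\|^2=O\Big(\sum_i|G_i(x)H_i(x)|\Big)=O(\|F(x)\|).$$

For $y=x$ and $y=z$ we have the exact identity $\Pi'(\Theta(y))(\Theta(x)-\Theta(z))=F(x)$. Also

$$\Theta'(y)(x-z)=\Theta(x)-\Theta(z)+O(\|x-z\|^2),$$

and $\Pi'(\Theta(y))\to0$ as $x\to x_*$. Hence $F(x)-J(y)(x-z)=o(\|F(x)\|)$, which proves (8). For $\delta\in[1,2]$, Algorithm 1 therefore converges almost surely Q-quadratically from every point near $x_*$.

## 6 Conclusion

Under a Hölderian error bound and a Hölder continuous Jacobian, the boundary for superlinear convergence lies at $\gamma=1/(1+v)$, $(1+v)c^{1+v}=\kappa_1$. Strictly above it, the iteration of Chen and Ma with a randomized safeguard and $\delta\in[v,2v]$ converges locally with Q-order $1+v$, almost surely, and eventually takes only unmodified LM steps. Strictly below it, no method based on function and Jacobian values is superlinear on the whole class.

On the boundary, Theorem 9(ii) excludes every order above one when the constants are understood as limits over shrinking balls. We have not settled the case in which equality holds exactly on a fixed ball. Our positive results do not cover isolated singular solutions, such as that of Powell's singular function, because (7) shows that Assumption 1 fails there. It also remains open whether the exponential dependence on $n$ in Theorem 8 is necessary.
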